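\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}

\title{\bf A Short Proof of the Corrected Wang--Yong Theorem\\
on Affine-Quadratic Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unconstrained affine-quadratic optimal control problem with $C^2$ data is
studied, in which the control coefficient and the positive definite control
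weight do not depend on the state. Besides linear growth, we assume a short
horizon or sufficient dissipation, and a semi-convexity condition whose defect
is dominated by the control weight. Then the Hessian of the cost is uniformly
positive definite at all extremal controls, the optimal control is unique, and
the value function is $C^2$. Its gradient solves the quasi-Riccati equation and
gives the optimal feedback. This is the main result of Wang and Yong, with three
slips in the hypotheses of their preprint corrected; examples show that each
slip needs correction. The proof rests on two scalar estimates and one matrix
identity along characteristics.
\end{abstract}

\noindent{\bf Keywords.} affine-quadratic problem, characteristics, value
function, quasi-Riccati equation.

\smallskip
\noindent{\bf AMS Mathematics subject classification.} 49K15, 49L20, 49N35.

\section{Introduction.}

Fix $T>0$. For an initial pair $(t,x)\in[0,T)\times\R^n$, we look at the control
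system
\begin{equation}\label{state}
\left\{\begin{aligned}
&\dot X(s)=A(s,X(s))+B(s)u(s),\qquad s\in[t,T],\\
&X(t)=x,
\end{aligned}\right.
\end{equation}
and measure its performance by
\begin{equation}\label{cost}
J(t,x;u)=\int_t^T\Big[Q(s,X(s))+\ip{S(s,X(s))}{u(s)}
+\tfrac12\ip{R(s)u(s)}{u(s)}\Big]ds+G(X(T)).
\end{equation}
Here $Q$ and $G$ are scalar, and $A,B,S,R$ take values in $\R^n$,
$\R^{n\times m}$, $\R^m$ and the space $\Sym^m$ of symmetric matrices,
respectively. Controls range over $\cU[t,T]=L^2(t,T;\R^m)$.

\medskip
\noindent{\bf Problem (AQ).} Given $(t,x)$, minimize $J(t,x;u)$ over
$u\in\cU[t,T]$.
\medskip

The infimum $V(t,x)$ is the {\it value function}, and we set $V(T,x)=G(x)$.

When $A,S$ are linear and $Q,G$ are quadratic in $x$, this is the
linear-quadratic problem, whose optimal feedback comes from a Riccati equation
under the usual positivity conditions. For linear systems with convex costs, You
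\cite{You87,You97} obtained the feedback from a partial differential equation,
the {\it quasi-Riccati equation}. Wang and Yong \cite{WY} allowed a nonlinear
drift and non-convex costs. Their main result is \cite[Theorem 5.7]{WY} together
with the consequences drawn in \cite[Section 6]{WY}. It assumes a short horizon
or enough dissipation, and a semi-convexity condition whose defect is small
compared with $R$. It says that the Hessian $D_{uu}J$ is uniformly positive
definite at all extremal controls, that $V$ is a $C^2$ solution of the
Hamilton--Jacobi--Bellman (HJB) equation, and that $V_x$ solves the
quasi-Riccati equation and yields the optimal feedback.

We give a short proof of this result in Theorems \ref{T1} and \ref{T2}. The
printed hypotheses contain three slips: a missing factor $T$, a missing factor in
front of $R$, and a misplaced norm. We correct them in Section \ref{compare}, and
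Examples \ref{E1}--\ref{E3} show that none can be left as it is. All references
to \cite{WY} are to the arXiv version. The abstract of the journal version
\cite{WYj} also announces uniqueness of the optimal control; we have not compared
its text with the preprint.

The argument in \cite{WY} starts from an optimal control, obtained by
compactness. It passes through the minimum principle, an integral kernel for the
Hessian, two long chains of integral inequalities, the implicit function theorem
in $L^2$, and viscosity solutions. We need none of these, and start instead from
the terminal point of the trajectory. The adjoint variable is bounded by one
inequality for $\max|X|$ when the horizon is short, and by an invariant cone in
the dissipative case. A single matrix identity then shows that the extremals
cover $[0,T]\times\R^n$ exactly once and that their adjoint variables form a
gradient field. Completing a square gives existence, uniqueness and the feedback
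law together. No result of \cite{WY} is used in the proof.

The underlying method is the classical one of characteristics, or fields of
extremals. The closest work is that of Caroff and Frankowska \cite{CF93,CF96},
who relate conjugate points, shocks and smoothness of the value function for
Bolza problems; see also \cite{CS}. Our counting of extremals is the continuation
argument behind Hadamard's global inversion theorem (see \cite{Gordon}). The cone
estimate is akin to the dominating Riccati equations used for forward-backward
systems \cite{MWZZ,HRT}. For other conditions giving global classical solutions
without convexity, see Bansil and M\'esz\'aros \cite{BM}. What is added here is
the short passage from the hypotheses of \cite{WY} to a global field.

Section 2 fixes the notation, and Section 3 treats the second variation. The
bound on the adjoint variable and the positivity of the Hessian are in Section 4.
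Section 5 constructs the value function and ends with the examples. Section 6
contains some closing comments.

\section{Preliminaries.}

Gradients are column vectors, $|\cdot|$ is the Euclidean or the operator norm, and
$\|\cdot\|$ is the $L^2$ norm. The letter $K$ denotes constants that do not depend
on the initial pair or on the control. Our standing assumption is the following.

\medskip
\noindent{\bf(H1)} The maps $A,B,Q,S,R,G$ are of class $C^2$, each $R(s)$ is
positive definite, and $|A(s,x)|+|S(s,x)|\le K(1+|x|)$ on $[0,T]\times\R^n$.
\medskip

This follows from the standing hypotheses of \cite{WY}. Under (H1), equation
\eqref{state} has a unique solution for each control. By the usual dependence of
solutions on parameters, the state and the cost are $C^2$ functions of the
control. Put
\begin{align*}
\cH(s,x,p,u)&=\ip{p}{A(s,x)+B(s)u}+Q(s,x)+\ip{S(s,x)}{u}+\tfrac12\ip{R(s)u}{u},\\
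\hat u(s,x,p)&=-R(s)^{-1}\big[B(s)^\top p+S(s,x)\big].
\end{align*}
Completing the square in $u$, we have
\begin{equation}\label{square}
\cH(s,x,p,u)=H(s,x,p)+\tfrac12\big|R(s)^{1/2}[u-\hat u(s,x,p)]\big|^2,
\end{equation}
where $H=\ip{p}{\wt A}+\wt Q-\frac12\ip{Np}{p}$ and
\[
\wt A=A-BR^{-1}S,\qquad \wt Q=Q-\tfrac12S^\top R^{-1}S,\qquad N=BR^{-1}B^\top.
\]
By \eqref{square}, $H_x=\cH_x$ and $H_p=\cH_p$ at $u=\hat u$. An {\it extremal} is
a solution, on some interval $[t,T]\subseteq[0,T]$, of
\begin{equation}\label{ext}
\left\{\begin{aligned}
&\dot X=H_p(s,X,Y)=\wt A(s,X)-N(s)Y,\\
&\dot Y=-H_x(s,X,Y)=-\wt A_x(s,X)^\top Y-\wt Q_x(s,X),\\
&Y(T)=G_x(X(T)).
\end{aligned}\right.
\end{equation}
The associated {\it extremal control} is $u(s)=\hat u(s,X(s),Y(s))$. Equivalently,
\begin{equation}\label{ext2}
\dot X=A+Bu,\qquad \dot Y=-\cH_x(s,X,Y,u),\qquad B^\top Y+S+Ru=0,
\end{equation}
with the same terminal condition.

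\section{The Second Variation.}

In this section $(t,x)$ and $u\in\cU[t,T]$ are fixed. Let $X$ be the state, and let
$Y$ solve the linear equation
\begin{equation}\label{adj}
\dot Y=-\cH_x(s,X,Y,u),\qquad Y(T)=G_x(X(T)).
\end{equation}
All coefficients are evaluated along $(X,Y,u)$.

\begin{proposition}\label{P1}
Let {\rm(H1)} hold. Then $D_uJ(t,x;u)=B^\top Y+S+Ru$, and for $v\in\cU[t,T]$,
\begin{equation}\label{hess}
\ip{D_{uu}J(t,x;u)v}{v}=\ip{G_{xx}z(T)}{z(T)}
+\int_t^T\big[\ip{\cH_{xx}z}{z}+2\ip{S_xz}{v}+\ip{Rv}{v}\big]ds,
\end{equation}
where $\dot z=A_xz+Bv$ and $z(t)=0$.
\end{proposition}

\begin{proof}
Let $X^\varepsilon$ be the state for $u+\varepsilon v$, so that
$\partial_\varepsilon X^\varepsilon|_{\varepsilon=0}=z$. With $Y$ held fixed,
integration by parts gives
\[
J(t,x;u+\varepsilon v)=\int_t^T\big[\cH(s,X^\varepsilon,Y,u+\varepsilon v)
+\ip{\dot Y}{X^\varepsilon}\big]ds
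+G(X^\varepsilon(T))-\ip{Y(T)}{X^\varepsilon(T)}+\ip{Y(t)}{x}.
\]
Differentiate once, and then twice, at $\varepsilon=0$. In each case the highest
derivative of $X^\varepsilon$ is multiplied by $\cH_x+\dot Y$ under the integral
and by $G_x-Y(T)$ at time $T$. Both vanish by \eqref{adj}, and the remaining
terms are the stated ones.
\end{proof}

Thus the extremal controls are exactly the critical points of $J$.

Let $\Phi$ be the fundamental matrix of $s\mapsto A_x(s,X(s))$. For $M\in\Sym^n$
and $\tau\in[t,T]$, set
\[
[M]_{t,\tau}=\Big(\int_t^\tau\!\!\int_t^\tau
\big|B(r)^\top\Phi(\tau,r)^\top M\,\Phi(\tau,r')B(r')\big|^2dr\,dr'\Big)^{1/2}.
\]
Given $\bar G\in\Sym^n$ and a measurable $\bar Q:[0,T]\to\Sym^n$, write
\[
\wh G(t)=[\bar G]_{t,T},\qquad \wh Q(s,t)=\int_s^T[\bar Q(\tau)]_{t,\tau}\,d\tau.
\]
These quantities, the next statement and the idea of its proof are taken from
\cite[Proposition 5.2]{WY}.

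\begin{proposition}\label{P2}
Let {\rm(H1)} hold, $\alpha\in(0,1)$ and $\delta>0$. Suppose that, along
$(X,Y,u)$ and for almost all $s\in[t,T]$,
\begin{gather}
G_{xx}+\bar G\ge0,\qquad
\cH_{xx}+\bar Q\ge\alpha^{-1}S_x^\top R^{-1}S_x,\label{semi}\\
(1-\alpha)R(s)-\big[\wh G(t)+\wh Q(s,t)\big]I\ge\delta I.\label{dom}
\end{gather}
Then $D_{uu}J(t,x;u)\ge\delta I$.
\end{proposition}

\begin{proof}
Since $z(\tau)=\int_t^\tau\Phi(\tau,r)B(r)v(r)dr$, the Cauchy--Schwarz inequality
on $[t,\tau]^2$ gives
$|\ip{Mz(\tau)}{z(\tau)}|\le[M]_{t,\tau}\int_t^\tau|v|^2ds$. Also
$2\ip{S_xz}{v}\ge-\alpha\ip{Rv}{v}-\alpha^{-1}\ip{R^{-1}S_xz}{S_xz}$. By
\eqref{hess}, \eqref{semi} and Fubini's theorem,
\begin{align*}
\ip{D_{uu}J\,v}{v}&\ge(1-\alpha)\int_t^T\ip{Rv}{v}ds-\ip{\bar Gz(T)}{z(T)}
-\int_t^T\ip{\bar Qz}{z}d\tau\\
&\ge\int_t^T\Big[(1-\alpha)\ip{Rv}{v}-\big(\wh G(t)+\wh Q(s,t)\big)|v|^2\Big]ds
\ge\delta\|v\|^2.\qedhere
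\end{align*}
\end{proof}

\section{Positive Definiteness of $D_{uu}J$.}

\subsection{The adjoint estimate.}

The matrix $\cH_{xx}$ depends on $Y$. To check \eqref{semi} from the data, we
therefore need the following property.

\medskip
\noindent{\bf(H2)} There is a constant $K_0\ge0$ such that every extremal satisfies
$|Y(s)|\le K_0(1+|X(s)|)$ on its interval.
\medskip

The next two lemmas provide it, for a short horizon and for a dissipative drift.
In both, the constants are non-negative and the bounds on the data are assumed on
all of $[0,T]\times\R^n$.

\begin{lemma}\label{L1}
Let {\rm(H1)} hold, and let
\[
|\wt A(s,0)|\le a_0,\quad|\wt A_x|\le a,\quad|N|\le b,\quad
|\wt Q_x|\le q_0+q|x|,\quad|G_x|\le g_0+g|x|.
\]
Put $\kappa=(g+qT)e^{aT}$ and $K_1=g_0e^{aT}+q_0\int_0^Te^{ar}dr$. If
\begin{equation}\label{short}
\theta:=T(a+b\kappa)<1,
\end{equation}
then {\rm(H2)} holds. More precisely, every extremal satisfies
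\begin{equation}\label{bound1}
|Y(s)|\le K_1+\frac{\kappa}{1-\theta}\big[T(a_0+bK_1)+|X(s)|\big].
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu=\max_{[s,T]}|X|$. Gronwall's inequality for the second equation of
\eqref{ext} gives $|Y|\le K_1+\kappa\mu$ on $[s,T]$. The first equation then gives
\[
\mu\le|X(s)|+T\big[a_0+a\mu+b(K_1+\kappa\mu)\big]=|X(s)|+T(a_0+bK_1)+\theta\mu.
\]
Solve for $\mu$ and substitute in the bound for $Y$.
\end{proof}

\begin{lemma}\label{L2}
Let {\rm(H1)} hold, and for some $\ell>0$ let
\[
\wt A(s,0)=0,\quad\wt A_x+\wt A_x^\top\le-2\ell I,\quad|N|\le b,\quad
|\wt Q_x|\le q|x|,\quad|G_x|\le g|x|.
\]
Suppose that there is a number $k$ with
\begin{equation}\label{cone}
k\ge g,\qquad bk^2-2\ell k+q\le0.
\end{equation}
Then every extremal satisfies $|Y|\le k|X|$, so {\rm(H2)} holds with $K_0=k$.
\end{lemma}

\begin{proof}
We have $\ip{x}{\wt A(s,x)}\le-\ell|x|^2$. By \eqref{ext}, the Lipschitz functions
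$|X|$ and $|Y|$ satisfy $|X|'\le-\ell|X|+b|Y|$ and $|Y|'\ge\ell|Y|-q|X|$ almost
everywhere. For $\varphi=|Y|-k|X|$, this gives
\[
\varphi'\ge(\ell-bk)\varphi-(bk^2-2\ell k+q)|X|\ge(\ell-bk)\varphi.
\]
Hence $e^{(bk-\ell)s}\varphi(s)$ is non-decreasing. Since $\varphi(T)\le0$, we get
$\varphi\le0$.
\end{proof}

\subsection{The nonlinear case.}

With $K_0$ as in (H2), the semi-convexity hypothesis reads as follows.

\medskip
\noindent{\bf(H3)} There are $\alpha\in(0,1)$, $\delta>0$, $\bar G\in\Sym^n$ and a
measurable $\bar Q:[0,T]\to\Sym^n$ such that \eqref{semi} holds at all points
$(s,x,p,\hat u(s,x,p))$ with $|p|\le K_0(1+|x|)$, and \eqref{dom} holds along every
extremal.

\begin{theorem}\label{T1}
Assume the conditions of Lemma \ref{L1} or of Lemma \ref{L2}, or more generally
{\rm(H1)--(H2)}. Let {\rm(H3)} hold with the corresponding $K_0$. Then, for every
extremal $(X,Y)$ on $[t,T]$ and its control $u$,
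\[
D_{uu}J(t,X(t);u)\ge\delta I.
\]
\end{theorem}

\begin{proof}
By (H2), the extremal stays in the region where (H3) gives \eqref{semi}. Apply
Proposition \ref{P2}.
\end{proof}

\subsection{The linear case.}

For linear systems, \cite[Propositions 5.3 and 5.4]{WY} do not assume the
conditions of either lemma. The next statement brings these problems under (H2) as
well, so that Theorem \ref{T2} below covers them. It is not used elsewhere.

\begin{proposition}\label{P3}
Let {\rm(H1)} hold, let $A,S$ be linear in $x$, and let $|Q|+|G|\le K(1+|x|^2)$.
Suppose that \eqref{semi}, in which now $\cH_{xx}=Q_{xx}$, holds for all $(s,x)$
with a bounded $\bar Q$, and that \eqref{dom} holds for $0\le t\le s\le T$. Then
{\rm(H2)} and {\rm(H3)} hold.
\end{proposition}

\begin{proof}
Clearly (H3) holds for any $K_0$, and Proposition \ref{P2} gives
$D_{uu}J\ge\delta I$ at every control. A semi-convex function of quadratic growth
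has a gradient of linear growth: compare its values at $x$ and at distance $1+|x|$
in the direction of the gradient. So $|Q_x|+|G_x|\le K(1+|x|)$, and
\eqref{state}, \eqref{adj} give $|X|+|Y|\le K(1+|x|+\|u\|)$ for every $u$. If $u$ is
extremal, then
\[
\delta\|u\|^2\le\ip{D_uJ(t,x;u)-D_uJ(t,x;0)}{u}=-\ip{D_uJ(t,x;0)}{u}
\le K(1+|x|)\|u\|.
\]
Thus $|Y(t)|\le K(1+|X(t)|)$. Apply this to the restriction of the extremal to each
$[s,T]$.
\end{proof}

\subsection{Comparison with the hypotheses of Wang and Yong.}\label{compare}

This subsection matches our statements with those of \cite{WY} and is not part of
the proof. As printed, \cite[Theorem 5.7]{WY} stops after its hypotheses. The
conclusion announced in the surrounding text is that of Theorem \ref{T1}, with
$\wh G,\wh Q$ formed along extremals as in \cite[Section 5.3]{WY}. Our
$a,b,q,g,\ell$ are called $\bar L_A,\bar L_B,\bar L_Q,\bar L_G,L_0$ there.

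\medskip
(a) {\it The horizon.} The condition printed in \cite[Lemma 5.5]{WY} is
\begin{equation}\label{printed}
T\big[a+b(q+g)e^{aT}\big]<1.
\end{equation}
The computation there leads to \eqref{short}, but the factor $T$ next to $q$ is
dropped on the way. With it restored, the constants $K_2,K_3$ of that proof equal
$T/(1-\theta)$ and $1/(1-\theta)$, and its final bound is exactly \eqref{bound1}.
For $T\le1$, condition \eqref{printed} implies \eqref{short}, and our $K_0$ is at
most the printed one. For large $T$, it does not imply that any $K_0$ exists
(Example \ref{E1}). Whenever one does exist, our theorems apply with it.

\medskip
(b) {\it Dissipation.} With $\beta=bg/\ell$ and $\gamma=bq/\ell^2$, the numerical
conditions of \cite[Lemma 5.6]{WY} are
\[
\beta^2<2,\qquad\gamma<1,\qquad2(2-\beta^2)(1-\gamma^2)>\beta^2\gamma^2.
\]
They imply \eqref{cone} for $k=\max\{g,q/\ell\}$. If $bk\le\ell$, add
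$bk^2\le\ell k$ and $q\le\ell k$. Otherwise $k=g$ and $1<\beta<\sqrt2$, so the third
condition gives $\gamma^2<2/3$. Then $\gamma<0.82<2\sqrt2-2<2\beta-\beta^2$, which
is \eqref{cone}. The constant found in \cite{WY} is at least
$(g^2+q^2/\ell^2)^{1/2}\ge k$. A smaller $K_0$ only weakens (H3), so nothing is
lost.

\medskip
(c) {\it The weight of $R$.} After renaming $\alpha$ as $1-\alpha$,
\cite[Theorem 5.7]{WY} has \eqref{dom} without the factor $1-\alpha$. That factor is
present in \cite[Proposition 5.2]{WY}, on which the theorem rests, and it cannot be
omitted (Example \ref{E2}).

\medskip
(d) {\it The norm.} Let $M_i=A^i_{xx}-\sum_j(R^{-1}B^\top)^{ji}S^j_{xx}$, with
superscripts denoting components. At $u=\hat u$,
\[
\cH_{xx}=Q_{xx}-\sum_{j=1}^m(R^{-1}S)^jS^j_{xx}+\sum_{i=1}^np^iM_i.
\]
So the condition on $\cH_{xx}$ in (H3) follows from
\begin{equation}\label{explicit}
Q_{xx}+\bar Q-\sum_{j=1}^m(R^{-1}S)^jS^j_{xx}
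-K_0(1+|x|)\Big(\sum_{i=1}^n|M_i|^2\Big)^{1/2}I\ge\alpha^{-1}S_x^\top R^{-1}S_x.
\end{equation}
This is the last hypothesis of \cite[Theorem 5.7]{WY}, except that $|\sum_iM_i|$ is
printed in place of the square root. The two agree for $n=1$. For $n\ge2$ the printed
expression allows cancellation, and the conclusion can fail (Example \ref{E3}). The
reading $\sum_i|M_i|$ implies \eqref{explicit} and is covered.

\section{The Value Function and the Quasi-Riccati Equation.}

\begin{theorem}\label{T2}
Let {\rm(H1)--(H3)} hold. Then $V\in C^2([0,T]\times\R^n)$, and
\begin{equation}\label{HJB}
V_t+H(t,x,V_x)=0,\qquad V(T,x)=G(x).
\end{equation}
The gradient $P=V_x$ solves the quasi-Riccati equation
\begin{equation}\label{QR}
\left\{\begin{aligned}
&P_t+P_xA+A_x^\top P+Q_x-(P_xB+S_x^\top)R^{-1}(B^\top P+S)=0,\\
&P(T,x)=G_x(x).
\end{aligned}\right.
\end{equation}
For each initial pair, Problem {\rm(AQ)} has exactly one optimal control $u^*$. It is
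the only extremal control for that pair, and with $X^*$ its state,
\begin{equation}\label{fb}
u^*(s)=-R(s)^{-1}\big[B(s)^\top P(s,X^*(s))+S(s,X^*(s))\big],\qquad s\in[t,T].
\end{equation}
\end{theorem}

\begin{proof}
{\it Step 1. Characteristics.} For $\xi\in\R^n$, solve \eqref{ext} backward from
$X(T)=\xi$, $Y(T)=G_x(\xi)$. Denote the solution by $(X(s;\xi),Y(s;\xi))$ and its
control by $u(s;\xi)$. As long as it exists, (H1) and (H2) give
$|\dot X|\le K(1+|X|)$. Hence
\begin{equation}\label{proper}
e^{-KT}(1+|\xi|)\le1+|X(s;\xi)|\le e^{KT}(1+|\xi|).
\end{equation}
By (H2) again, $Y$ stays bounded too. So the solution exists on $[0,T]$, and it is
$C^1$ in $(s,\xi)$ because $H_p,H_x,G_x$ are $C^1$.

\smallskip
{\it Step 2. The matrix identity.} Let $Z=X_\xi$, $W=Y_\xi$ and $U=u_\xi$. Then
$Z(T)=I$ and $W(T)=G_{xx}(\xi)$, and differentiating \eqref{ext2} gives
\[
\dot Z=A_xZ+BU,\qquad\dot W=-\cH_{xx}Z-A_x^\top W-S_x^\top U,\qquad
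B^\top W=-S_xZ-RU.
\]
Integrating the derivative of $Z^\top W$, we obtain
\begin{equation}\label{key}
Z(t)^\top W(t)=G_{xx}(\xi)+\int_t^T\big[Z^\top\cH_{xx}Z+Z^\top S_x^\top U
+U^\top S_xZ+U^\top RU\big]ds.
\end{equation}
This has two consequences. First, $Z^\top W$ is symmetric. Second, $Z(t)$ is
invertible. Indeed, let $Z(t)\eta=0$ with $t<T$, and put $z=Z\eta$, $v=U\eta$. Then
$\dot z=A_xz+Bv$, $z(t)=0$ and $z(T)=\eta$. By Theorem \ref{T1}, \eqref{hess} and
\eqref{key},
\[
\delta\|v\|^2\le\ip{D_{uu}J\,v}{v}=\ip{Z(t)\eta}{W(t)\eta}=0.
\]
Thus $v=0$, so $z=0$ and $\eta=0$.

\smallskip
{\it Step 3. One extremal through each point.} Fix $x$. The set
\[
E=\{(t,\xi)\in[0,T]\times\R^n:X(t;\xi)=x\}
\]
is compact by \eqref{proper}. By Step 2 and the implicit function theorem, near each
of its points $E$ is the graph of a continuous function of $t$. These two facts show
that the number of $\xi$ with $(t,\xi)\in E$ is finite and locally constant in $t$.
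It equals one at $t=T$, hence for all $t$. So $X(t;\cdot)$ is a bijection of $\R^n$,
and its inverse $\xi(t,x)$ is $C^1$ in $(t,x)$ by the same theorem.

\smallskip
{\it Step 4. The two equations.} Define the $C^1$ map $P(t,x)=Y(t;\xi(t,x))$, so that
\[
P(s,X(s;\xi))=Y(s;\xi),\qquad P(T,\cdot)=G_x.
\]
Differentiation in $s$ gives
\begin{equation}\label{QR2}
P_t+P_xH_p(t,x,P)+H_x(t,x,P)=0.
\end{equation}
This is \eqref{QR}, since $H_p=A+B\hat u$ and $H_x=A_x^\top p+Q_x+S_x^\top\hat u$.
Differentiation in $\xi$ gives $P_xZ=W$. Thus $Z^\top P_xZ=Z^\top W$, and $P_x$ is
symmetric by Step 2. Therefore \eqref{QR2} says that the gradient of
$x\mapsto H(t,x,P(t,x))$ is $-P_t$. Set
\[
F(t,x)=G(x)+\int_t^TH(s,x,P(s,x))\,ds.
\]
Then $F_x=G_x-\int_t^TP_t(s,x)ds=P$ and $F_t=-H(t,x,P)$. Both are $C^1$, so $F$ is a
$C^2$ solution of \eqref{HJB}.

\smallskip
{\it Step 5. Verification.} Let $u\in\cU[t,T]$ be any control, and let $X$ be its
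state from $(t,x)$. Integrating the derivative of $F(s,X(s))$ and using
\eqref{square}, we get
\begin{equation}\label{ver}
J(t,x;u)=F(t,x)+\frac12\int_t^T
\Big|R(s)^{1/2}\big[u(s)-\hat u\big(s,X(s),P(s,X(s))\big)\big]\Big|^2ds.
\end{equation}
The integral vanishes for the extremal control $u(\cdot\,;\xi(t,x))$. Hence $V=F$, and
a control is optimal exactly when it satisfies \eqref{fb} almost everywhere. The
closed-loop equation $\dot X=H_p(s,X,P(s,X))$ has a $C^1$ right-hand side, so there is
only one such control.
\end{proof}

We finish with the three examples promised in Section \ref{compare}. Each satisfies
all the standing hypotheses of \cite{WY}, including its upper and lower bounds on the
cost.

\begin{example}\label{E1}
{\it Condition \eqref{printed} does not imply {\rm(H2)}.} Let $n=m=1$, $A=S=G=0$ and
$B=R=1$. Fix a smooth concave $h_1$ on $[0,1]$ with $h_1(r)=r$ near $0$ and
$h_1'(1)=0$. Put $h(s)=h_1(s/T)$ and $c=-h''/h$, with $c=0$ near $s=0$. Then
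$0\le c\le CT^{-2}$, where $C$ denotes constants independent of $T$. Fix a smooth
$\zeta:\R\to[0,1]$ that vanishes near $0$ and equals $1$ for $|x|\ge1$, and set
\[
Q(s,x)=c(s)\zeta(x)x^2\Big[1-\sin\Big(3\log\frac{|x|}{h(s)}\Big)\Big].
\]
This function is smooth and non-negative, and $|Q_x|\le CT^{-2}|x|$. So
\eqref{printed} holds for large $T$, with $a=g=0$, $b=1$ and $q=CT^{-2}$. For
$\lambda=e^{2\pi j/3}$ with $j$ a large integer, $Q_x(s,\lambda h(s))=\lambda h''(s)$.
Hence $(X,Y)=(\lambda h,-\lambda h')$ is an extremal on $[0,T]$. It has $X(0)=0$,
while $|Y(0)|=\lambda/T$ is arbitrarily large.
\end{example}

\begin{example}\label{E2}
{\it The factor $1-\alpha$ in \eqref{dom} cannot be omitted.} Let $n=m=1$, $T=1$, and
\[
A=0,\quad B=R=1,\quad S=-\frac x2,\quad Q=\frac{x^2}6,\quad G=\frac34\sin x.
\]
Lemma \ref{L1} applies with $a=\frac12$, $b=1$, $q=\frac1{12}$, $g=0$ and
$g_0=|G_x(0)|$. Condition \eqref{semi} holds everywhere with $\alpha=\frac34$,
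$\bar G=\frac34$ and $\bar Q=0$. Moreover $R-\wh G-\wh Q\ge\frac14$. But along the
extremal on $[0,1]$ with $X(1)=\pi/2$, formula \eqref{hess} with $v\equiv1$ and
$z(s)=s$ gives
\[
-\frac34+\int_0^1\Big(\frac{s^2}3-s+1\Big)ds=-\frac5{36}<0.
\]
\end{example}

\begin{example}\label{E3}
{\it One cannot use $|\sum_iM_i|$ in \eqref{explicit}.} Let $n=m=2$, $T=\frac14$,
$B=R=I$, $S=0$ and $Q=0$. With $w=(1,-1)^\top$ and $\nu>0$, put
\[
A(x)=\Big(1+\frac{\cos(\nu x^1)-1}{\nu}\Big)w,\qquad G(x)=\tfrac12|x+w|^2.
\]
Both \eqref{short} and \eqref{printed} hold, with $a=\sqrt2$, $b=g=1$ and $q=0$. Since
$M_1+M_2=0$, the printed hypotheses and \eqref{dom} hold with $\bar G=\bar Q=0$. The
pair $X\equiv0$, $Y\equiv w$ is an extremal. Along it $A_x=0$ and
$\cH_{xx}=\operatorname{diag}(-2\nu,0)$. For $t=0$ and $v\equiv(1,0)^\top$, formula
\eqref{hess} gives $T^2+T-\frac23\nu T^3$, which is negative for large $\nu$.
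\end{example}

In the last two examples the conclusion about $V$ fails as well. If $V$ were a $C^2$
solution of \eqref{HJB}, the closed-loop trajectory ending at $\xi$, paired with
$Y=V_x(s,X)$, would solve \eqref{ext}. It would thus be the extremal ending at $\xi$,
and \eqref{ver} would make that extremal optimal. This excludes a negative second
variation.

\section{Concluding Remarks.}

The proof of Theorem \ref{T2} uses (H3) only in Step 2, to ensure that the second
variation along an extremal is positive for $v\ne0$. Under (H1)--(H2), any other
criterion for this positivity gives the same conclusions.

It is asked in \cite[Section 7]{WY} whether solvability of the two-point boundary value
problem for every initial pair implies an estimate $|Y|\le K(1+|X|)$. That solvability
holds under the standing hypotheses of \cite{WY}, by Section 3 of that paper. So Example
\ref{E1} gives a negative answer if the estimate is required of all solutions. The case
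in which $B$ and $R$ depend on the state, also raised there, is not treated here.

\begin{thebibliography}{99}

\bibitem{BM} M.~Bansil and A.~R.~M\'esz\'aros, {\it On classical solutions and canonical
transformations for Hamilton--Jacobi--Bellman equations}, arXiv:2403.05412.

\bibitem{CS} P.~Cannarsa and C.~Sinestrari, {\it Semiconcave Functions, Hamilton--Jacobi
Equations, and Optimal Control}, Birkh\"auser, Boston, 2004.

\bibitem{CF93} N.~Caroff and H.~Frankowska, {\it Optimality and characteristics of
Hamilton--Jacobi--Bellman equations}, IIASA Working Paper WP-93-053, 1993.

\bibitem{CF96} N.~Caroff and H.~Frankowska, {\it Conjugate points and shocks in nonlinear
optimal control}, Trans. Amer. Math. Soc., 348 (1996), 3133--3153.

\bibitem{Gordon} W.~B.~Gordon, {\it On the diffeomorphisms of Euclidean space}, Amer.
Math. Monthly, 79 (1972), 755--759.

\bibitem{HRT} K.~Hu, Z.~Ren, and N.~Touzi, {\it On path-dependent multidimensional
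forward-backward SDEs}, arXiv:2201.05016.

\bibitem{MWZZ} J.~Ma, Z.~Wu, D.~Zhang, and J.~Zhang, {\it On well-posedness of
forward-backward SDEs: a unified approach}, Ann. Appl. Probab., 25 (2015), 2168--2214.

\bibitem{WY} Y.~Wang and J.~Yong, {\it A deterministic affine-quadratic optimal control
problem}, arXiv:1305.3559, 2013.

\bibitem{WYj} Y.~Wang and J.~Yong, {\it A deterministic affine-quadratic optimal control
problem}, ESAIM Control Optim. Calc. Var., 20 (2014), 633--661.

\bibitem{You87} Y.~You, {\it A nonquadratic Bolza problem and a quasi-Riccati equation for
distributed parameter systems}, SIAM J. Control Optim., 25 (1987), 905--920.

\bibitem{You97} Y.~You, {\it Synthesis of time-variant optimal control with nonquadratic
criteria}, J. Math. Anal. Appl., 209 (1997), 662--682.

\end{thebibliography}

\end{document}
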